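# An Elementary Proof that Narrow GNNs Fit Arbitrary Labels on Local Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Yehudai et al. (2021) base their account of size generalization on an expressivity theorem: a ReLU graph neural network with $d+2$ layers and width at most $\max\{(N+1)^d|C|,\,2\sqrt{|P|}\}$ can assign arbitrary values to a finite set $P$ of $d$-patterns. Their proof combines an explicit encoding of patterns with a memorization theorem from the literature. We give an elementary proof, with exactly the stated depth and width, that uses no outside result. Memorization takes one paragraph. We also show that the original encoding can merge distinct patterns, and replace it with a hashing argument. As a corollary, "bad" global minima exist with no increase in depth.

## 1 Introduction

After $d$ rounds of message passing, a node in a graph neural network (GNN) knows at most its *$d$-pattern*, that is, its color after $d$ rounds of the Weisfeiler–Leman (WL) test. This raises the converse question: **can a small GNN output any prescribed function of the $d$-pattern?**

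The main theorem of Yehudai et al. (2021, Thm. 4.3) says that it can, and their results on size generalization rest on this answer. Their proof, the only one we know of, has two stages. The first encodes patterns as vectors using explicit block matrices. The second attaches labels by citing Yun et al. (2019, Thm. 3.1), which is itself proved by an intricate construction.

Our contributions are as follows. (1) We replace the cited theorem by a short direct argument, which also avoids its rounding loss in the width. (2) We exhibit a gap in the first stage and give a correct encoding within the same width. (3) We derive the existence of bad global minima in a few lines, at depth $d$ instead of $d+3$.

## 2 Preliminaries

**Notation.** Graphs are finite and undirected, and each node carries a feature from a finite set $C$. We write $\sigma(x)=\max\{x,0\}$. Sizes of multisets and sums over them count multiplicity.

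**Graph neural networks.** We use the model of Yehudai et al., whose layers are
$$h_v^{(t)}=\sigma\Big(W_2^{(t)}h_v^{(t-1)}+\sum_{u\in\mathcal N(v)}W_1^{(t)}h_u^{(t-1)}+b^{(t)}\Big).$$
As in their proof, the input $h_v^{(0)}$ is one-hot and the output at $v$ is a linear function of the last layer. The *width* is the largest dimension of a layer. For graph-level tasks, the last layer is summed over the nodes and passed to a fully connected network.

**Patterns.** The $0$-pattern of a node is its feature. For $t\ge1$, its $t$-pattern is the pair $p=(p^-,S_p)$, where $p^-$ is its own $(t-1)$-pattern and $S_p$ is the multiset of $(t-1)$-patterns of its neighbors. By induction, $h_v^{(t)}$ depends only on the $t$-pattern of $v$.

## 3 Overview

### 3.1 The encoding problem

Giving distinct patterns distinct vectors is not enough. The next layer sees only sums of these vectors, so distinct neighborhoods must also have distinct sums.

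**Counting each coordinate separately loses information.** A layer of the original construction stores the node's previous vector and, for each coordinate, the number of neighbors in which that coordinate equals one. After one layer, each vector therefore has two parts. One depends on the node's color, and the other on the colors of its neighbors.

Consider the second node in each of the colored paths
$$R-\mathbf R-B-R\qquad\text{and}\qquad B-\mathbf R-R-R .$$
These nodes have the same $1$-pattern. Their neighbors have the $1$-patterns
$$(R,\{R\}),\ (B,\{R,R\})\qquad\text{and}\qquad(B,\{R\}),\ (R,\{R,R\}),$$
so their $2$-patterns differ. However, both parts of the neighbors' vectors have the same sum in the two paths. The two nodes receive the same vector at layer $2$, and the node-wise layers that follow cannot give them different labels. The construction thus fails already for $d=N=|C|=2$.

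### 3.2 Outline of the argument

Let $W$ be the permitted width.

**(i) Two layers implement a lookup table.** Cut $W^2/4$ points on a line into $W/2$ blocks. One layer produces every function that is affine on each block. A second layer then interpolates in all blocks at once.

**(ii) Few patterns need one neuron each.** While there are at most $W$ patterns, one layer per round gives them linearly independent vectors.

**(iii) Many patterns can be hashed.** Beyond that point, we hash patterns into buckets and use one neuron per bucket. A sum over neighbors then determines how many lie in each bucket, and which pattern it is whenever there is only one. Independent hashes together distinguish all relevant neighborhoods.

Steps (ii) and (iii) occupy $d-2$ layers. Each of the last two rounds uses one lookup table.

## 4 Fitting labels on local patterns

The statement we prove is Thm. 4.3 of Yehudai et al. (2021).

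**Theorem 4.1.** *Let $P$ be a finite set of $d$-patterns of graphs with features in $C$ and degrees at most $N$, and let $y_p\in\mathbb R$ for $p\in P$. There is a ReLU GNN with $d+2$ layers and width at most*
$$\max\{(N+1)^d|C|,\ 2\sqrt{|P|}\}$$
*such that, on every graph whose $d$-patterns all lie in $P$, each node with $d$-pattern $p$ has output $y_p$.*

The proof is in Appendix A. Step (iii) is needed only when the number of $(d-2)$-patterns exceeds the permitted width. In particular, it can be skipped when $d\le2$, or when only the depth matters.

## 5 "Bad" global minima without extra depth

Step (ii) alone gives Thm. 5.1 of Yehudai et al. (2021), with depth $d$ in place of $d+3$.

**Corollary 5.1.** *Let $\mathcal D_1,\mathcal D_2$ be finitely supported distributions of graphs. Suppose that each graph of $\mathcal D_2$ has a $d$-pattern occurring in no graph of $\mathcal D_1$. If a GNN of depth $d$ solves a graph regression task, then for every $\lambda>0$ some GNN of depth $d$ is exact on $\mathcal D_1$ and errs by at least $\lambda$ on every graph of $\mathcal D_2$.*

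The network counts the nodes with unseen patterns and adds a multiple of this count to the correct answer. See Appendix B.

## 6 Related work

**Simulating the WL test.** Morris et al. (2019) simulate WL by maintaining linearly independent features, and Geerts et al. (2021) do so with one ReLU layer per round. Step (ii) is their idea. Encoding a multiset in the digits of one number appears in Zaheer et al. (2017) and Xu et al. (2019). Width one suffices to simulate WL with non-polynomial analytic activations (Amir et al., 2023; Bravo et al., 2024), but these results do not apply to ReLU.

**Hashing.** The closest work to step (iii) is Aamand et al. (2022), who simulate WL with random linear hashes. They run a multi-layer network in each round, whereas Theorem 4.1 allows only two extra layers in total. Identifying a lone element of a bucket from a count and a sum is the idea behind invertible Bloom lookup tables (Goodrich and Mitzenmacher, 2011).

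**Memorization.** One-layer interpolation by a triangular system is standard (Zhang et al., 2017). Yun et al. (2019) fit $4\lfloor W/4\rfloor^2$ points with two ReLU layers of width $W$. Step (i) uses the block construction of Shen et al. (2019, Lemma 2.2). We replace their induction by one identity and count the neurons slightly more tightly.

## 7 Conclusion and Discussion

Theorem 4.1 holds as originally stated. Its proof needs only piecewise linear interpolation, Markov's inequality and a union bound. The simplification lies in steps (i) and (ii), which remove the imported theorem and the explicit matrices. Step (iii) is additional material, and supplies what the original encoding does not.

For $d\ge2$, our network has $d$ message-passing layers and two node-wise layers, like the original. The node-wise layers are now at positions $d$ and $d+2$ rather than both at the end. The argument is existential, and we do not bound the precision of the weights.

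## Appendix A. Proofs from Sec. 4

Assume $P\ne\emptyset$. Put $n=N+1$, and let $W$ be the integer part of the width bound. Then
$$W\ge2,\qquad W\ge n^d|C|,\qquad |P|<(W+1)^2/4. \tag{1}$$

We consider only graphs whose $d$-patterns all lie in $P$. For $t\le d$, let $P_t$ be the set of $t$-patterns occurring in these graphs. Truncation $p\mapsto p^-$ maps $P_t$ onto $P_{t-1}$, so $|P_t|\le|P|$.

Suppose the first $t-1$ layers are fixed, and view their output as a function $h$ on $P_{t-1}$. Call $z:P_t\to\mathbb R$ *available* if it has the form
$$z(p)=\langle\alpha,h(p^-)\rangle+\sum_{w\in S_p}\langle\beta,h(w)\rangle+\gamma .$$
The available functions form a vector space. The possible neurons of layer $t$ are exactly the functions $\sigma(z)$ with $z$ available.

We use two facts from linear algebra.

**(F1)** If $\theta_1<x_1<\theta_2<\dots<\theta_m<x_m$, the functions $\sigma(x-\theta_j)$ span all functions on $\{x_1,\dots,x_m\}$. Indeed, their matrix of values is triangular with nonzero diagonal.

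**(F2)** If a vector space of functions on a finite set separates points, its injective members are dense in it. Indeed, the other members lie in finitely many proper subspaces.

### A.1 Lookup tables

**Lemma A.1.** *Let $X\subset\mathbb R$ with $|X|\le(W+1)^2/4$. Every $y:X\to\mathbb R$ is computed by two ReLU layers of width at most $W$, followed by a linear map.*

*Proof.* Let $B=\lceil W/2\rceil$ and $K=\lfloor W/2\rfloor+1$, so that $BK=\lfloor(W+1)^2/4\rfloor$. Pad $X$ to $BK$ points and cut it into $B$ blocks of $K$ consecutive points. On a block $x_1<\dots<x_K$, linear interpolation gives an affine function $A$ and numbers $c_j$ with
$$y(x)=A(x)+\sum_{j=2}^{K-1}c_j\,\sigma(x-x_j).$$
Each of these $K-1$ terms has the form $\sigma(u)-\sigma(v)$ with $u,v$ affine: write $A=\sigma(A)-\sigma(-A)$, and move $|c_j|$ inside $\sigma$. Hence, on all of $X$,
$$y=\sum_{j=1}^{K-1}\big(\sigma(u_j)-\sigma(v_j)\big),$$
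where $u_j,v_j$ are affine on each block. These $2(K-1)\le W$ neurons form the second layer. The linear interpolants of $u_j,v_j$ bend only at endpoints of blocks. Each is therefore a constant plus a linear combination of the functions $\sigma(x-e)$, where $e$ runs over all endpoints but the last. These $2B-1\le W$ neurons form the first layer. ∎

### A.2 Few patterns

Call layer $t$ *full* if its coordinates span all functions on $P_t$. The one-hot input, layer $0$, is full.

**Lemma A.2.** *If layer $t-1$ is full, then every function $p\mapsto f(p^-)+\sum_{w\in S_p}g(w)$ is available. These functions separate $P_t$, and there is a full layer $t$ of width $|P_t|$.*

*Proof.* The first claim is immediate. Taking $f$ or $g$ to be an indicator recovers $p^-$ and each multiplicity in $S_p$, which gives the second. By (F2) some available $z$ is injective. By (F1), $|P_t|$ suitable neurons $\sigma(z-\theta_j)$ form a full layer. ∎

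### A.3 Many patterns

In this subsection, assume that $N\ge2$ and that $|P_k|>W$ for some $k\le d-2$. Take the least such $k$, which is positive by (1). Set
$$s=d-1-k\ge1,\qquad q=n(N^s-1)+1,\qquad r=\lfloor W/q\rfloor .$$
We will run $r$ hashes, each with $q$ buckets, for $s$ rounds. The first lemma is the arithmetic showing that $r$ is large enough.

**Lemma A.3.** $(W+1)^4\le2^{r+5}$.

*Proof.* Let $b=|C|n^{k-1}$, so that $W\ge bn^{s+2}$ by (1). Logarithms are to base $2$.

*Case $b\ge2n$.* Since $r+1\ge(W+1)/q$, it suffices to show $4q\log(X/2)\le X$ at $X=W+1$. The ratio $X/\log(X/2)$ increases for $X\ge6$, so we may check this at $X=2n^{s+3}$ instead. As $q\le nN^s$, it follows from
$$2(s+3)\log n\ \le\ n^2+s(n+1)\ \le\ n^2(1+1/N)^s .$$
The second inequality follows from Bernoulli's. The first follows from $2\log n\le n$ when $n\ge4$, and from $2\log3<3.2$ when $n=3$.

*Case $b<2n$.* Here either $k=1$, or $k=2$ and $|C|=1$. In both cases $|P_{k-1}|\le b$. Counting pairs $(p^-,S_p)$ gives
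$$bn^3<W+1\le|P_k|\le b\binom{N+b}{b}\le bn^b,$$
so $b\ge4$. Also $q=nN^s-N\le N^2n^{s-1}$, so $r\ge\lfloor bn^3/N^2\rfloor\ge b(N+3)$. It remains to show that
$$b\binom{N+b}{b}\le2^{(b(N+3)+5)/4}\qquad(b\ge4).$$
For $b=4$ this holds because $2^{-N}\binom{N+4}{4}$ has maximum $35/8<2^{9/4}$, attained at $N=3,4$. Increasing $b$ by one multiplies the left side by $1+n/b$. It multiplies the right side by $2^{(N+3)/4}\ge1+(N+3)/4$, which is larger. ∎

**Hashes.** Let $a_{k-1}$ be the identity map of $P_{k-1}$. A *hash* is a sequence of maps $a_t:P_t\to\{0,\dots,q-1\}$, for $k\le t\le d-2$, of the form
$$a_t(p)=f_t\big(a_{t-1}(p^-)\big)+\sum_{w\in S_p}g_t\big(a_{t-1}(w)\big), \tag{2}$$
where $f_t,g_t$ take values in $\{0,\dots,N^s-1\}$.

**Twins.** Distinct patterns $p,p'\in P_{t+1}$ are *twins* if $p^-=p'^-$. For each pair of twins, cancel the common part of $S_p$ and $S_{p'}$. This leaves two disjoint multisets, not both empty. Name them $S,T$ with $S\neq\emptyset$, and mark one element $x\in S$. A hash *resolves* the pair if at most one element $w$ of $T$, counted with multiplicity, has $a_t(w)=a_t(x)$.

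**Lemma A.4.** *There are $r$ hashes such that each pair of twins in $P_{k+1},\dots,P_{d-1}$ is resolved by one of them.*

*Proof.* Choose all values of all $f_t,g_t$ independently and uniformly.

Say that $p,p'\in P_t$ *overlap* if $t=0$ or if $S_p$ and $S_{p'}$ share an element. Truncations of overlapping patterns overlap. Moreover, if $p,p'$ are twins, every $w\in S_p$ overlaps every $w'\in S_{p'}$. Indeed, edges are undirected, so unless $w,w'$ are $0$-patterns, both $S_w$ and $S_{w'}$ contain $(p^-)^-$.

Let $\varepsilon_t$ be the largest probability that $a_t(p)=a_t(p')$, over distinct overlapping $p,p'\in P_t$ (zero if there are none). Then $\varepsilon_{k-1}=0$, and we claim that
$$\varepsilon_t\le(N-1)\,\varepsilon_{t-1}+N^{-s}. \tag{3}$$
Fix such $p,p'$. Given $a_{t-1}$, the difference $a_t(p)-a_t(p')$ is a linear form in the values of $f_t,g_t$. A nonzero form vanishes with probability at most $N^{-s}$. The form is zero only if $a_{t-1}$ agrees on $p^-,p'^-$ and maps $S_p,S_{p'}$ to the same multiset. We bound the probability of this event in two cases.

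- If $p^-\ne p'^-$, it is at most $\varepsilon_{t-1}\le(N-1)\varepsilon_{t-1}$.
- If $p,p'$ are twins, the marked element must collide with an element of $T$. Since $p,p'$ overlap, $|T|\le N-1$. The probability is again at most $(N-1)\varepsilon_{t-1}$.

This proves (3). By induction, $\varepsilon_t\le N^{t-k-s}\le1/N$ for $k\le t\le d-2$.

Now take any twins in $P_{t+1}$. The expected number of elements of $T$ colliding with $x$ is at most $N\varepsilon_t\le1$. By Markov's inequality, a random hash fails to resolve the pair with probability at most $1/2$. Thus $r$ independent hashes all fail with probability at most $2^{-r}$.

Every pair of twins arises from a pair in $P_d$ by truncating to the lowest level at which its members differ. By (1) and Lemma A.3, the number of pairs of twins over all levels is therefore at most
$$\binom{|P|}{2}<\frac{(W+1)^4}{32}\le2^r.$$
A union bound finishes the proof. ∎

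### A.4 The network

**Lemma A.5.** *For every $N$ and every $d\ge2$, there are $d-2$ layers of width at most $W$ after which the available functions separate $P_{d-1}$.*

*Proof.* If $|P_t|\le W$ for all $t\le d-2$, apply Lemma A.2 repeatedly. Otherwise $d\ge3$. If $N\le1$, the $1$-pattern determines all higher patterns, so it suffices to compute a positive injective function on $P_1$ and copy it forward.

We may thus assume the setting of Sec. A.3. Fix hashes $a^1,\dots,a^r$ from Lemma A.4. We prove the following by induction on $t=k,\dots,d-1$.

> For every $\eta>0$, the first $t-1$ layers can be chosen, with width at most $W$, so that the available functions separate $P_t$ and, if $t\le d-2$, approximate each $a^i_t$ with error less than $\eta$.

For $t=k$ this follows from Lemma A.2, with no error. Assume it for some $t\le d-2$, and apply it with a small $\eta'\le1/(4N)$. By (F2) there are *injective* available functions $z_i$ with $|z_i-a_t^i|<\eta'$. Let layer $t$ consist of the $rq\le W$ neurons
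$$\sigma\big(z_i-j+\tfrac12\big),\qquad 1\le i\le r,\quad 0\le j<q .$$

*Approximation.* Suppose $t+1\le d-2$. By (F1), the tables $f_{t+1},g_{t+1}$ of the $i$-th hash agree on $\{0,\dots,q-1\}$ with linear combinations $F,G$ of the functions $\sigma(\,\cdot-j+\frac12)$. These are continuous and do not depend on $\eta'$. The function
$$p\mapsto F(z_i(p^-))+\sum_{w\in S_p}G(z_i(w))$$
is available. By (2), it approximates $a^i_{t+1}$ with error less than $\eta$ once $\eta'$ is small enough.

*Separation.* Suppose that no available function separates two distinct patterns $p,p'\in P_{t+1}$. The neuron $\sigma(z_1+\frac12)=z_1+\frac12$ is injective, so $p,p'$ are twins. Choose a hash $a^i$ that resolves them, and write $z=z_i$.

Let $S_j,T_j$ be the parts of $S,T$ on which $a^i_t=j$, and put
$$m_j=|S_j|-|T_j|,\qquad \delta_j=\sum_{w\in S_j}(z(w)-j)-\sum_{w\in T_j}(z(w)-j).$$
Then $m_j$ is an integer and $|\delta_j|<2N\eta'\le\frac12$. The neuron $\sigma(z-j+\frac12)$ is active exactly where $a_t^i\ge j$, and by assumption it has equal sums over $S$ and $T$. Hence
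$$\sum_{l\ge j}\Big(\big(l-j+\tfrac12\big)m_l+\delta_l\Big)=0\qquad(0\le j<q).$$
If $m_l=\delta_l=0$ for all $l>j$, this reads $m_j/2+\delta_j=0$, which forces $m_j=\delta_j=0$. By downward induction, all $m_j$ and $\delta_j$ vanish.

Take $j=a_t^i(x)$, where $x$ is the marked element. Then $x\in S_j$ and $|T_j|\le1$, so $m_j=0$ gives $S_j=\{x\}$ and $T_j=\{w\}$ for some $w$. Now $\delta_j=0$ gives $z(x)=z(w)$, and hence $x=w$. This contradicts the disjointness of $S$ and $T$. ∎

**Proof of Theorem 4.1.** List $P_{d-1}$ as $w_0,\dots,w_{m-1}$ when $d\ge1$, and put
$$e(w_i)=(N+2)^i,\qquad \zeta(p)=(N+2)^m\,e(p^-)+\sum_{w\in S_p}e(w)\quad(p\in P_d).$$
The digits of $\zeta(p)$ in base $N+2$ determine $p^-$ and $S_p$, so $\zeta$ is injective.

Let $d\ge2$. Take the first $d-2$ layers from Lemma A.5. By (F2), some available $z$ is injective on $P_{d-1}$. Let layers $d-1$ and $d$ implement the table $z(w)\mapsto e(w)$, so that $e$ is a linear function of layer $d$. Then $\zeta$ is a linear function of a node's vector and the sum of its neighbors' vectors. Let layers $d+1$ and $d+2$ implement the table $\zeta(p)\mapsto y_p$. Each table has at most $|P|$ entries, so by (1) and Lemma A.1 these four layers have width at most $W$.

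For $d=1$, the function $e$ is already linear in the input. Let layer $1$ copy the input, and use only the second table. For $d=0$, apply Lemma A.1 to an injective linear function of the input. ∎

## Appendix B. Proofs from Sec. 5

**Proof of Corollary 5.1.** Let $P$ consist of the $d$-patterns occurring in the supports of $\mathcal D_1$ and $\mathcal D_2$. Write the given solution as $M\big(\sum_vH(p_v)\big)$, where $p_v$ is the $d$-pattern of $v$ and $M$ is a fully connected network.

Applying Lemma A.2 $d$ times gives a full layer $d$. From its sum over the nodes, a linear map recovers both $\sum_vH(p_v)$ and the number $u$ of nodes whose pattern does not occur in $\mathcal D_1$. Feed the former to $M$, carry $u\ge0$ along in one extra neuron per layer of $M$, and add $\lambda u$ to the output. We have $u=0$ on $\mathcal D_1$ and $u\ge1$ on $\mathcal D_2$, as required. ∎
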